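\documentclass[letterpaper, 12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\pmax{p_{\sf max}}
\def\avm{\overline{m}}

\begin{document}

\title{Diminishing Price Sensitivity and \\ the Paradox of Side Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Altman, Caron and Kesidis observed, for linear demand and one model of customer stickiness, that side payments between competing access and content providers reduce the revenues of those who receive them. We give an exact criterion for this paradox. First, take any numbers of identical providers, with stickiness under which rivals' prices are strategic complements and the elasticity of market shares does not fall with the price level. The paradox holds in all markets with log-concave demand if and only if customers' sensitivity to a price difference is nonincreasing in the price level. It then holds for every fee below the receivers' neutral price, in every pure, mixed or correlated equilibrium with positive revenues. Second, take providers of arbitrary unequal brand strengths, with attraction shares, linear demand and a common cost within each group. The same criterion governs each group's total revenue in pure equilibria with positive revenues, for fees up to the receivers' unit cost. A concavity condition, met by power-law and logit stickiness, extends this to every fee at which the receivers keep positive prices.
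\end{abstract}

\section{Introduction}

A central question in the net neutrality debate is whether Content Providers (CPs) should pay Internet Service Providers (ISPs) for the traffic they deliver. It is usually argued on the premise that such a payment benefits its recipient. Theory has offered two other answers. With one ISP and one CP, a moderate fee is absorbed by retail prices and changes nobody's revenue \cite{monopoly}. With competing providers and sticky customers, Altman, Caron and Kesidis \cite{ack} found that the recipients \emph{lose}.

This paradox was obtained for linear demand, zero costs, market shares inversely proportional to prices, and $n$ identical providers of each type. The case $n=2$ was solved and the cases $n<10$ were computed. That leaves open whether the paradox reflects a property of real customers or only these functional forms.

In this paper we identify the property. Say that customers have \emph{diminishing sensitivity} if a given small price difference moves no more of them when all prices are high than when all prices are low. A side payment lowers the receivers' prices and raises the payers'. Under diminishing sensitivity, it therefore sharpens competition among receivers and softens it among payers. We prove that this effect decides who gains, in two settings.
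\begin{itemize}
\item For identical providers and any stickiness function with the regularity properties of subsection \ref{sub:stick}, diminishing sensitivity is necessary and sufficient for the paradox to hold in all markets with log-concave demand (Theorem \ref{thm:main}). The comparison covers all fees below the receivers' neutral price and all correlated equilibria with positive revenues, stable or not.
\item For linear demand and attraction shares, the criterion extends to the groups' total revenues when providers have arbitrary brand strengths (Theorem \ref{thm:unequal}). This result concerns pure equilibria with positive revenues. Fees above the receivers' unit cost require a concavity condition, which the model of \cite{ack} satisfies, and must be below the receivers' neutral prices or leave their prices positive.
\end{itemize}
The second setting is the harder one, because a fee also moves customers between large and small providers, who then change their margins in opposite directions.

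Subsection \ref{sub:related} reviews earlier results and section \ref{sec:setup} sets up the game. Identical providers are treated in section \ref{sec:side} and unequal ones in section \ref{sec:unequal}. Section \ref{sec:concl} closes with open questions.

\subsection{Related Work}
\label{sub:related}

The closest work is \cite{ack}, whose game we adopt. Later studies of side-payment profitability \cite{alx,kesidis} give conditions under which a single ISP gains from charging a single CP. Their effects come from demand responses that differ by provider type. Here consumption depends only on the total price, and the effect comes from competition.

Gans and King \cite{gk} give general conditions under which interchange fees are neutral. Neutrality fails in our model because a customer's choice of provider may depend on how the total price is split. Diminishing sensitivity is a well-known form of such dependence \cite{tk}.

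Seade \cite{seade} showed that a cost increase can raise oligopoly profits, and Anderson, de Palma and Kreider \cite{apk} studied this under symmetric price competition. The link between demand curvature and pass-through is developed in \cite{wf}. See \cite{koh} for local formulas with asymmetric firms and \cite{sangani} for pass-through in levels versus percentages. The local mechanism of the paradox is the over-shifting of costs studied in this literature. To our knowledge, the exact criterion, its validity across all equilibria for finite fees, and the revenue comparison for unequal providers are new.

We borrow two methods. Bounding play by extreme best responses is due to Milgrom and Roberts \cite{mr}, although our game need not be supermodular. Comparing equilibria through total attraction is standard for aggregative pricing games \cite{ns}.

\section{Problem set-up}
\label{sec:setup}

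There are $n_1\ge1$ ISPs (type $k=1$) and $n_2\ge1$ CPs (type $k=2$). Each user subscribes to one provider of each type. Provider $i$ of type $k$ charges a usage price $p_{ki}\ge0$ and has unit cost $c_k\ge0$. CPs pay ISPs a regulated fee $s\ge0$ per unit consumed. Payments in the other direction are covered by exchanging the types.

\subsection{Demand Response and Revenues}

A user facing total price $P$ consumes $D(P)$. The function $D$ is continuous and positive exactly on $[0,\pmax)$, where $c_1+c_2<\pmax\le\infty$. On that interval it is $C^1$, and $-D'/D$ is positive and nondecreasing. In particular, $D$ is log-concave.

The \emph{net costs} are $\gamma_1:=c_1-s$ and $\gamma_2:=c_2+s$, and the \emph{margins} are $m_{ki}:=p_{ki}-\gamma_k$. As in \cite{ack}, nobody sells at a loss. So CP margins range over $[0,\infty)$ and ISP margins over $[\ell,\infty)$, where $\ell:=(s-c_1)_+$. Put
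\[
d(t):=D(c_1+c_2+t),\qquad h:=-d'/d,\qquad V:=\pmax-c_1-c_2 .
\]
If $\sigma_{ki}$ denotes market share, the net revenue of ISP $i$ is
\[
U_{1i}=\sigma_{1i}\,m_{1i}\sum_j\sigma_{2j}\,d(m_{1i}+m_{2j}),
\]
and symmetrically for CPs.

For $0\le t<V$, let $M(t)\in(0,V-t)$ be the solution of $M\,h(t+M)=1$. If $\mu\ge t$, then $m\,d(m+\mu)$ is strictly decreasing in $m\ge M(t)$ for as long as it is positive.

\subsection{Customer Stickiness}
\label{sub:stick}

The shares of type $k$ are functions of the prices of type $k$. Let $\eta_{ki}:=-\partial\log\sigma_{ki}/\partial p_{ki}$. The \emph{sensitivity} $\phi_k(p)$ is the value of $\eta_{ki}$ when all providers of type $k$ charge $p>0$. Until section \ref{sec:unequal} we assume:
\begin{itemize}
\item[(a)] Shares are nonnegative, sum to one, and are permuted when prices are. Each is nonincreasing in its own price and nondecreasing in the rivals' prices. Each is positive and $C^2$ at positive prices, and continuous except possibly where its own price and a rival's both vanish.
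\item[(b)] $\eta_{ki}$ is nonincreasing in the rivals' prices.
\item[(c)] The elasticity $p\,\phi_k(p)$ is nondecreasing.
\end{itemize}
A monopolist has $\phi_k=0$. By (c), $m\,\phi_k(m+c)$ is nondecreasing in $m>0$ whenever $c\ge0$.

The main examples are the \emph{attraction models}
\[
\sigma_{ki}=\frac{w_k(p_{ki})}{\sum_j w_k(p_{kj})},\qquad \psi_k:=-w_k'/w_k>0,
\]
with $w_k$ positive and $C^2$ on $(0,\infty)$. We set $w_k(0):=w_k(0+)$. If this is infinite, the providers charging zero split the market. Here $\eta_{ki}=(1-\sigma_{ki})\psi_k(p_{ki})$, so (a) and (b) hold and $\phi_k=(1-1/n_k)\psi_k$. The model of \cite{ack} is $w_k(p)=1/p$, and logit stickiness has constant $\psi_k$.

\subsection{Neutral setting}

When $s=0$, a symmetric equilibrium with ISP margin $x>0$, CP margin $y>0$ and $x+y<V$ must satisfy
\begin{equation}
\label{eq:neutral}
x\,[\phi_1(x+c_1)+h(x+y)]\;=\;1\;=\;y\,[\phi_2(y+c_2)+h(x+y)].
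\end{equation}
This requires $\lim_{m\downarrow0}m\,\phi_k(m+c_k)<1$ for both $k$. We call $(D,c_1,c_2)$ a \emph{market} when this requirement is met. It is automatic for positive costs, and it holds at zero costs for $w_k=1/p$.

\begin{lemma}
\label{lem:neutral}
In every market, \eqref{eq:neutral} has a unique solution $(x^0,y^0)$, and it is a Nash equilibrium. Moreover, let $x\ge0$, $y>0$ and $x+y<V$. Suppose that the right side of \eqref{eq:neutral} is at least $1$, and that either $x\le x^0$ or the left side is at most $1$. Then $x\le x^0$ and $y\ge y^0$.
\end{lemma}

\begin{proof}
For $H>0$, let $m_k(H)$ solve $m\,\phi_k(m+c_k)+mH=1$. It is continuous and decreases to $0$ as $H\to\infty$. Setting $h=\infty$ on $[V,\infty)$, the intermediate value theorem gives a root of $H=h(m_1(H)+m_2(H))$, hence a solution $(x^0,y^0)$.

For the comparison, write $H=h(x+y)$ and $H^0=h(x^0+y^0)$. If $y<y^0$, then (c) gives $yH\ge y^0H^0$. So $H>H^0$, which forces $x>x^0$. If $x>x^0$, then (c) gives $xH\le x^0H^0$. So $H<H^0$, which forces $y<y^0$. Either case thus implies both $H>H^0$ and $H<H^0$, and neither can occur. Uniqueness follows.

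Finally, let one ISP deviate to a margin $m$ with positive revenue. The derivative of its revenue has the sign of $1-m[\eta_{1i}+h(m+y^0)]$. By (b), $\eta_{1i}\le\phi_1(m+c_1)$ for $m<x^0$, and the reverse holds for $m>x^0$. So revenue increases up to $x^0$ and decreases afterwards. The same argument applies to CPs.
\end{proof}

We write $U_k^0$ for the revenue of a type-$k$ provider at this equilibrium, and $p_1^0:=c_1+x^0$ for the neutral ISP price.

\section{Side Payments}
\label{sec:side}

With a fee the game can have several equilibria: three are exhibited in \cite{ack}. We make no selection among them. In this section, an \emph{equilibrium} is a distribution over margin profiles under which, almost surely, each provider's margin is a best response to the conditional distribution of the others and earns positive conditional expected revenue. These are the correlated equilibria with positive revenues. They include all pure and mixed Nash equilibria in which every provider has positive expected revenue. Positivity excludes degenerate outcomes, such as all prices exceeding $\pmax$.

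\subsection{Study of the extreme margins}

Let $B(x,y)$ be the set of profiles in which all ISP margins are at most $x$ and all CP margins are at least $y$. Say that $B(x,y)$ \emph{justifies} a margin if that margin is a best response, with positive expected revenue, to some distribution of the other providers' margins within these bounds. An ISP margin above $\max\{\ell,M(0)\}$ is never justified, since lowering it increases revenue. Likewise, a CP margin can be justified only if $\ell<V$ and it is at most $M(\ell)$.

\begin{lemma}
\label{lem:extreme}
Let $\gamma_2>0$, $x\ge\ell$ and $y\ge0$. Suppose that for every $\varepsilon>0$, the set $B(x+\varepsilon,(y-\varepsilon)_+)$ justifies an ISP margin within $\varepsilon$ of $x$ and a CP margin within $\varepsilon$ of $y$. Then $y>0$, $x+y<V$, and
\begin{align}
x\,[\phi_1(x+\gamma_1)+h(x+y)]&\le1\quad\text{unless }x=\ell, \label{eq:top}\\
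y\,[\phi_2(y+\gamma_2)+h(x+y)]&\ge1. \label{eq:bottom}
\end{align}
At every profile of $B(x,y)$, each ISP earns at most $x\,d(x+y)/n_1$.
\end{lemma}

\begin{proof}
Let $F(m)$ be the revenue of an ISP with margin $m$ when all other ISPs play $x$ and all CPs play $y$. Define $G(\mu)$ in the same way for a CP. Let $F_\varepsilon$ and $G_\varepsilon$ be these functions with $x_\varepsilon=x+\varepsilon$ and $y_\varepsilon=(y-\varepsilon)_+$ in place of $x$ and $y$.

Take $\ell<m<m'$. By (b) and continuity, the ratio of an ISP's share at $m'$ to its share at $m$ is largest, within $B(x_\varepsilon,y_\varepsilon)$, when its rivals play $x_\varepsilon$. By log-concavity,
\[
d(m'+\mu)\,d(m+y_\varepsilon)\le d(m+\mu)\,d(m'+y_\varepsilon)\qquad\text{for }\mu\ge y_\varepsilon .
\]
Average this over the CPs' shares and multiply by the share inequality, with denominators cleared. Against any margins of the others in $B(x_\varepsilon,y_\varepsilon)$, we get
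\[
U_{1i}(m')\,F_\varepsilon(m)\le U_{1i}(m)\,F_\varepsilon(m').
\]
If $m'$ is justified, taking expectations gives $F_\varepsilon(m)\le F_\varepsilon(m')$. In the same way, $U_{2j}(\mu')\,G_\varepsilon(\mu)\le U_{2j}(\mu)\,G_\varepsilon(\mu')$ for $\mu>\mu'$. So $G_\varepsilon(\mu)\le G_\varepsilon(\mu')$ if $\mu'$ is justified. Letting $\varepsilon\to0$ yields
\begin{equation}
\label{eq:onesided}
F(m)\le F(x)\ \text{ for }\ell<m<x,\qquad G(\mu)\le G(y)\ \text{ for }\mu>y .
\end{equation}

Since $y\le M(\ell)$, we have $\ell+y<V$. If $x>\ell$, then $F$ is positive just above $\ell$, so $F(x)>0$. In either case $x+y<V$. Then $G$ is positive just above $y$, so $G(y)>0$ and $y>0$. One-sided logarithmic derivatives in \eqref{eq:onesided} now give \eqref{eq:top} and \eqref{eq:bottom}.

In $B(x,y)$, an ISP with margin $m$ earns at most $F(m)$. This is at most $F(x)=x\,d(x+y)/n_1$ by \eqref{eq:onesided}, using continuity if $m=\ell<x$.
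\end{proof}

Given an equilibrium, let $x$ be the essential supremum of the ISP margins and $y$ the essential infimum of the CP margins. This pair satisfies the hypothesis of Lemma \ref{lem:extreme}.

One consequence is that \emph{the equilibrium exists and is unique when both net costs are positive}. Indeed, the game is then the neutral game with costs $\gamma_1,\gamma_2$. Lemmas \ref{lem:neutral} and \ref{lem:extreme} bound ISP margins above, and CP margins below, by its symmetric solution. Exchanging the types gives the opposite bounds. In particular, if $\phi_1$ and $\phi_2$ are constant, a fee $s<c_1$ changes no margin and no revenue.

\subsection{The criterion}

\begin{theorem}
\label{thm:main}
Fix $n_1,n_2\ge1$ and stickiness functions satisfying (a)--(c).
\begin{itemize}
\item[(i)] Suppose $\phi_1$ and $\phi_2$ are nonincreasing. In every market, for every $0<s<p_1^0$ and in every equilibrium, almost surely all ISP margins are at most $x^0$ and all CP margins are at least $y^0$. Furthermore,
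\[
\mathbb{E}\,U_{1i}\le U_1^0\quad\text{and}\quad\mathbb{E}\,U_{2j}\ge U_2^0\qquad\text{for all }i,j .
\]
Both revenue inequalities are strict if $\phi_1$ or $\phi_2$ is strictly decreasing. For $s\ge p_1^0$, all ISPs charge zero almost surely in every equilibrium.
\item[(ii)] Suppose $\phi_1$ or $\phi_2$ fails to be nonincreasing. Then there is a market with linear demand and positive costs in which, for all small $s>0$, every ISP earns strictly more than $U_1^0$ in the unique equilibrium.
\end{itemize}
\end{theorem}

So under diminishing sensitivity, ISPs can profit from a fee only if it is at least their entire neutral price, and only by making usage free.

\begin{proof}
(i) Let $(x,y)$ be the extreme margins of an equilibrium with $s>0$. If $x>\ell$, then $\phi_1(x+c_1)\le\phi_1(x+\gamma_1)$. Also $\phi_2(y+c_2)\ge\phi_2(y+\gamma_2)$. Hence \eqref{eq:top} and \eqref{eq:bottom} remain true with $c_k$ in place of $\gamma_k$.

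If $s\ge p_1^0$, then $\ell\ge x^0$. Were $x>\ell$, Lemma \ref{lem:neutral} would give $x\le x^0$, a contradiction. So $x=\ell$ and ISP prices vanish.

If $s<p_1^0$, then $\ell<x^0$, and Lemma \ref{lem:neutral} gives $x\le x^0$ and $y\ge y^0$ whether or not $x=\ell$. Since $x^0h(x^0+y^0)\le1$, the function $t\,d(t+y^0)$ is strictly increasing on $[0,x^0]$. By Lemma \ref{lem:extreme}, almost surely
\[
n_1U_{1i}\le x\,d(x+y)\le x\,d(x+y^0)\le x^0d(x^0+y^0)=n_1U_1^0 .
\]
A CP can always play the constant margin $y^0\le y$, which secures a share of at least $1/n_2$. Therefore
\[
n_2\,\mathbb{E}\,U_{2j}\ge y^0d(x+y^0)\ge y^0d(x^0+y^0)=n_2U_2^0 .
\]
Both chains are strict if $x<x^0$. If $\phi_1$ is strictly decreasing, \eqref{eq:top} rules out $x=x^0$. If $\phi_2$ is strictly decreasing and $x=x^0$, then \eqref{eq:bottom} rules out $y=y^0$, so the first chain is strict. In that case $\phi_2>0$, so the margin $y^0<y$ secures a share above $1/n_2$, and the second chain is strict too.

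(ii) A nonnegative $C^1$ function on $(0,\infty)$ cannot have its derivative bounded above by a negative constant. As one of $\phi_1',\phi_2'$ is positive somewhere, we can choose $c_1,c_2>0$ with
\[
\kappa:=\phi_1'(c_1)+2\phi_2'(c_2)>0 .
\]
Take $d(t)=(V-t)_+$ with $V$ small, and put $z=V-x-y$. For $s<c_1$, the unique equilibrium solves
\[
1/x=\phi_1(x+c_1-s)+1/z,\qquad 1/y=\phi_2(y+c_2+s)+1/z .
\]
At $s=0$ it follows that $x,y,z\sim V/3$ as $V\to0$. Differentiation in $s$ gives
\begin{align*}
(1+x^2\phi_1')\,\dot x+(x/z)^2(\dot x+\dot y)&=x^2\phi_1',\\
(1+y^2\phi_2')\,\dot y+(y/z)^2(\dot x+\dot y)&=-y^2\phi_2'.
\end{align*}
The coefficient matrix tends to $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, so the implicit function theorem applies. We obtain $\dot x=O(V^2)$ and $\dot y=-\kappa V^2/27+o(V^2)$. Total ISP revenue is $xz$. Its derivative at $s=0$ is
\[
(z-x)\dot x-x\dot y=\kappa V^3/81+o(V^3),
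\]
which is positive for small $V$.
\end{proof}

\subsection{Best-response behavior}

The paradox does not need play to converge. Assume the hypotheses of Theorem \ref{thm:main}(i), with $0<s<p_1^0$. At each step, let some providers switch to a best response to the current profile that has positive revenue against it, and let every provider do so infinitely often.

The upper limit $x$ of the ISP margins and the lower limit $y$ of the CP margins satisfy the hypothesis of Lemma \ref{lem:extreme}. Hence $x\le x^0$ and $y\ge y^0$ as above. The upper limit of total ISP revenue is then at most $\max_{m\le x}m\,d(m+y)\le n_1U_1^0$.

\subsection{Limits of the paradox}

Two examples, with $w_k=1/p$ and zero costs, show that the restrictions on the fee and on demand cannot simply be removed.

\emph{Large fees.} Let $n_1=n_2=2$, $D(P)=(1-P)_+$ and $s=2/5$, which exceeds $p_1^0=1/4$. Let ISPs charge $0$ and CPs charge $2/3$. An ISP that raises its price loses all its customers. The CPs' first-order condition reads $15/4=3/4+3$, and it is sufficient as in Lemma \ref{lem:neutral}. So this is an equilibrium. The ISPs together earn $2/15$, above their neutral total of $1/8$.

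\emph{Heavy-tailed demand.} Let $n_1=2$, $n_2=1$ and $D(P)=(1+P)^{-7/4}$, which is not log-concave. With $z=\frac47(1+x+y)$, the first-order conditions are
\[
\frac1x=\frac1{2(x-s)}+\frac1z,\qquad y=z .
\]
They are sufficient, because each provider's revenue is an affine function of its price divided by a positive convex one. At $s=0$ they give $(x,y)=(2,4)$ and $(\dot x,\dot y)=(-3,-4)$. The logarithmic derivative of ISP revenue is $-3/2+7/4>0$, so the ISPs gain from a small fee.

\section{Generalization to unequal providers}
\label{sec:unequal}

Real markets mix large and small providers. Does the criterion survive when the fee redistributes customers among them?

\subsection{Additional problem set-up}

Demand is now linear, $d(t)=(V-t)_+$, and providers have arbitrary brand weights $a_{ki}>0$:
\[
\sigma_{ki}=\frac{a_{ki}\,w_k(p_{ki})}{\sum_j a_{kj}\,w_k(p_{kj})} .
\]
If $w_k(0)=\infty$, the providers charging zero split the market in proportion to their weights. Throughout this section we assume
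\begin{equation}
\label{eq:psi}
\psi_k\text{ is nonincreasing and }p\,\psi_k(p)\text{ is nondecreasing.}
\end{equation}
A Nash Equilibrium Point (NEP) will mean a pure equilibrium in which all revenues are positive.

We first study one group and drop the index $k$. Its net cost is denoted by $c$ and may be negative. The other group enters through a number $A$, and revenues are $\sigma_im_i(A-m_i)$. A \emph{state} $(m,c,A)$ has positive margins, positive shares and prices $p_i=m_i+c\ge0$, and each provider with $p_i>0$ satisfies $m_i<A$ and the first-order condition
\begin{equation}
\label{eq:foc}
(1-\sigma_i)\,m_i\,\psi(m_i+c)+\frac{m_i}{A-m_i}=1 .
\end{equation}
Such a provider has $m_i\le A/2$. If $c\ge0$, the left side of \eqref{eq:foc} is increasing in $m_i$, so revenue is single-peaked. The group's average margin and total revenue are
\[
\avm:=\sum_i\sigma_im_i,\qquad \Pi:=\sum_i\sigma_im_i(A-m_i).
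\]

\subsection{Raising the cost of one group}

\begin{lemma}
\label{lem:path}
Let $(m,c,A)$ be a state with $n\ge2$ and $0\le c<c^*$. There is a state $(\hat m,c^*,A)$ whose average margin and total revenue are at least as large. Both are strictly larger if $\psi'<0$ everywhere.
\end{lemma}

\begin{proof}
Rescale prices so that $A=1$. Then $m_i<1/2$, and \eqref{eq:foc} reads $(1-\sigma_i)\psi_i=r_i$, where
\[
\psi_i:=\psi(p_i),\qquad r_i:=\frac1{m_i}-\frac1{1-m_i},\qquad
\rho_i:=-\frac{dr_i}{dm_i}=\frac1{m_i^2}+\frac1{(1-m_i)^2}.
\]

\emph{Step 1: the state can be continued in $c$.} For a small variation, put $v_i=\psi_i\dot p_i$ and $\bar v=\sum_i\sigma_iv_i$. Then $\dot\sigma_i=\sigma_i(\bar v-v_i)$, and the linearized conditions are
\begin{equation}
\label{eq:lin}
[\rho_i+(1-\sigma_i)\psi_i']\,\dot p_i+\sigma_i\psi_i(v_i-\bar v)=\rho_i\,\dot c .
\end{equation}
The bracket is positive, since \eqref{eq:psi} and $p_i\ge m_i$ give $-(1-\sigma_i)\psi_i'\le r_i/p_i<\rho_i$. Consider the indices where $v_i$ is smallest and largest. They show that $\dot c=0$ forces $\dot p=0$, and that $\dot c=1$ forces all $\dot p_i>0$. So the state extends to a $C^1$ path along which prices increase. The $\psi_i$ then stay bounded, so \eqref{eq:foc} keeps margins away from zero, and the path reaches $c^*$.

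\emph{Step 2: a formula for the derivative.} Let $f(t)$ be $t$ or $t(1-t)$. Write $f_i=f(m_i)$, $f_i'=f'(m_i)$ and $K=\sum_i\sigma_if_i$. Take $\dot c=1$ and define
\[
\beta_i=\frac{\sigma_i\psi_i}{\rho_i},\quad
e_i=-\frac{(1-\sigma_i)\psi_i'\dot p_i}{\rho_i}\ge0,\quad
\lambda_i=\frac{\sigma_i}{1+\beta_i\psi_i},\quad
T_i=f_i+\beta_if_i' .
\]
Equation \eqref{eq:lin} says $\sigma_i\dot m_i=\beta_i\dot\sigma_i+\sigma_ie_i$. It follows that
\[
\dot\sigma_i=\lambda_i(\bar v-\psi_i-\psi_ie_i),\qquad
\dot K=\sum_iT_i\dot\sigma_i+\sum_i\sigma_if_i'e_i .
\]
Let $\bar T$ be the average of the $T_i$ with weights $\lambda_i$. As $\sum_i\dot\sigma_i=0$, we may replace $T_i$ by $T_i-\bar T$, which gives
\begin{equation}
\label{eq:dK}
\dot K=-\sum_i\lambda_i(T_i-\bar T)\psi_i+\sum_i\lambda_ie_i\,[f_i'-\psi_i(f_i-\bar T)] .
\end{equation}

\emph{Step 3: the second term.} For both choices of $f$ we have $f_i'\ge r_if_i=\psi_i(f_i-\sigma_if_i)>\psi_i(f_i-K)$. Hence
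\[
\sum_i\lambda_i(T_i-K)\ge\sum_i\lambda_i(1+\beta_i\psi_i)(f_i-K)=0,
\]
that is, $\bar T\ge K$. So every square bracket in \eqref{eq:dK} is positive. The second term is therefore nonnegative, and it is positive if $\psi'<0$.

\emph{Step 4: the first term.} Since $\psi$ is nonincreasing, Chebyshev's sum inequality makes this term nonnegative once we show that $m_i>m_j$ implies $T_i\ge T_j$. Put
\[
\omega_i=\frac{\sigma_i}{1-\sigma_i},\qquad g_i=\frac{1-2m_i}{1-m_i},\qquad
L(t)=\frac{t(1-t)^3}{(1-2t)\,(t^2+(1-t)^2)} .
\]
Then $\beta_i=\omega_ig_i^2L(m_i)$ and $m_i\psi_i=g_i(1+\omega_i)$. The function $L$ increases on $(0,1/2)$, because $t^2+(1-t)^2$ decreases there and $\frac1t+\frac2{1-2t}\ge8>\frac3{1-t}$.

Let $m_i>m_j$, so that $g_i<g_j$. By \eqref{eq:psi}, $g_i(1+\omega_i)\ge g_j(1+\omega_j)$. Also $\omega_i\le1/\omega_j$, because $\sigma_i+\sigma_j\le1$. Together these give $g_i\ge\omega_jg_j$, and then
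\[
\omega_ig_i^2\ge g_i(g_j-g_i)+\omega_jg_ig_j\ge\omega_jg_j^2 .
\]
Thus $\beta_i\ge\beta_j$, which settles the case $f(t)=t$. For $f(t)=t(1-t)$ it gives
\[
T_i-T_j\ge(m_i-m_j)(1-m_i-m_j-2\beta_j).
\]
The last factor is nonnegative, since
\begin{align*}
2\beta_j\le2g_ig_jL(m_j)&=g_i(1-m_j)\,\frac{2m_j(1-m_j)}{m_j^2+(1-m_j)^2}\\
&\le g_i(1-m_j)\le1-m_i-m_j .\qedhere
\end{align*}
\end{proof}

When the fee exceeds the receivers' cost, their net cost is negative. States can then be multiple and the path above may fold. The next lemma avoids following it.

\begin{lemma}
\label{lem:shift}
Suppose $1/\psi$ is concave. Let $(m,c,A)$ be a state with $n\ge2$, and let $c^*>c$. Keep the margins fixed and raise the cost to $c^*$. Then the average margin and total revenue do not decrease. For every provider that had a positive price, the left side of \eqref{eq:foc} becomes at most $1$, and less than $1$ if $\psi'<0$ everywhere.
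\end{lemma}

\begin{proof}
If all prices are zero, the shares do not change and there is nothing to prove. Otherwise all margins are at most $A/2$, and all $w(p_i)$ are finite because shares are positive. The ratio $w(m_i+c^*)/w(m_i+c)$ is nondecreasing in $m_i$, and $t$ and $t(A-t)$ increase on $[0,A/2]$. Chebyshev's sum inequality gives the first claim.

Let $I$ be the set of providers with positive prices, and let $\zeta=1/\psi$. Raise all prices at unit speed and follow $\eta_i=(1-\sigma_i)/\zeta_i$ for $i\in I$:
\[
\frac{\dot\eta_i}{\eta_i}=-\frac{\zeta_i'}{\zeta_i}
+\sum_{j\ne i}\frac{\sigma_j}{1-\sigma_i}\cdot\frac{\sigma_i(\zeta_j-\zeta_i)}{\zeta_i\zeta_j}.
\]
Terms with $m_j\le m_i$ are nonpositive. If $m_j>m_i$, then $j\in I$, and concavity gives $\zeta_j-\zeta_i\le\zeta_i'm_j$. Since $\sigma_i\le1-\sigma_j$, the last fraction is then at most $(\zeta_i'/\zeta_i)\,m_j\eta_j$. The weights $\sigma_j/(1-\sigma_i)$ sum to one, so
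\[
\frac{\dot\eta_i}{\eta_i}\le-\frac{\zeta_i'}{\zeta_i}\Bigl(1-\max_{j\in I}m_j\eta_j\Bigr).
\]
By \eqref{eq:foc} the maximum is initially below $1$. While it is below $1$, no $\eta_i$ with $i\in I$ increases, so it stays below $1$. Hence these $\eta_i$ are nonincreasing throughout, and strictly decreasing if $\zeta'>0$.
\end{proof}

\subsection{Comparing two states}

We now also let $A$ vary. The factor $1/2$ below will control the feedback between the two groups.

\begin{lemma}
\label{lem:compare}
Let $(m,c,A)$ and $(m^*,c^*,A^*)$ be states with $c\le c^*$ and $c^*\ge0$. Assume either (I) $c\ge0$, or (II) $1/\psi$ is concave and $m_i<m_i^*$ whenever $p_i=0$. Then
\begin{equation}
\label{eq:half}
\avm-\avm^*\le\tfrac12(A-A^*)_+ .
\end{equation}
If $A\le A^*$, then moreover:
\begin{itemize}
\item $\Pi\le\Pi^*$, strictly if $A<A^*$;
\item in case (II), $m_i\le m_i^*$ for all $i$;
\item if $c<c^*$, $n\ge2$ and $\psi'<0$ everywhere, then $\avm<\avm^*$ and $\Pi<\Pi^*$.
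\end{itemize}
\end{lemma}

\begin{proof}
Let $\hat m=m$ if $n=1$, if $c=c^*$, or in case (II). Otherwise take $\hat m$ from Lemma \ref{lem:path}. Let $\hat\sigma$ be the shares of $\hat m$ at cost $c^*$. By Lemmas \ref{lem:path} and \ref{lem:shift},
\begin{equation}
\label{eq:lift}
\avm\le\sum_j\hat\sigma_j\hat m_j,\qquad \Pi\le\sum_j\hat\sigma_j\hat m_j(A-\hat m_j).
\end{equation}
Also, every $j$ with $p_j>0$ satisfies \eqref{eq:foc} at $(\hat m,c^*,A)$ with $\le$ in place of equality. Write $W(t)=w(t+c^*)$ and $\Psi(t)=\psi(t+c^*)$ for $t>-c^*$.

\emph{Step 1: price cuts from $m^*$.} Let $f(t)$ be $t$ or $t(A^*-t)$. Put $\pi_j=\sigma_j^*f(m_j^*)$ and $K^*=\sum_j\pi_j$. A unilateral cut to a margin $t\le m_j^*$ gives $\sigma_jf(t)\le\pi_j$. For $t\le0$ this is trivial. For $t>0$ it follows from single-peakedness, after dividing by $A^*-t\ge A^*-m_j^*$ when $f(t)=t$. The inequality can be written
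\[
a_jW(t)(f(t)-\pi_j)\le\pi_j\sum_{l\ne j}a_lW(m_l^*),
\]
with equality at $t=m_j^*$. Since $W$ decreases and $K^*\ge\pi_j$, we deduce
\begin{equation}
\label{eq:cut}
W(t)\,(f(t)-K^*)\le W(m_j^*)\,(f(m_j^*)-K^*)\qquad\text{for }-c^*<t\le m_j^* .
\end{equation}
This is strict if $n\ge2$ and $t<m_j^*$. The right sides, weighted by $a_j$, sum to zero.

\emph{Step 2: the extreme provider.} Let $\theta=\max_jW(m_j^*)/W(\hat m_j)$, attained at $i$. Suppose $\theta\ge1$. Then $\hat m_i\ge m_i^*$, so $p_i>0$, and $\hat\sigma_i\le\sigma_i^*$. As $t\Psi(t)$ is nondecreasing for $t>0$, comparing the two first-order conditions gives
\begin{equation}
\label{eq:ratio}
\hat m_i/A\le m_i^*/A^* .
\end{equation}
In particular, $\theta>1$ implies $A>A^*$.

\emph{Step 3: the case $\theta\le1$.} Here $\hat m_j\le m_j^*$ for all $j$. Summing \eqref{eq:cut} at $t=\hat m_j$ with weights $a_j$ gives $\sum_j\hat\sigma_jf(\hat m_j)\le K^*$. With \eqref{eq:lift}, this proves \eqref{eq:half} and the first two items. For the third item, \eqref{eq:lift} is strict in case (I). In case (II), Lemma \ref{lem:shift} would make \eqref{eq:ratio} strict if $\theta=1$, contradicting $A\le A^*$. So $\theta<1$ and \eqref{eq:cut} is strict.

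\emph{Step 4: the case $\theta>1$.} Only \eqref{eq:half} needs proof. Put $\varepsilon=1-A^*/A$ and $\Delta=\varepsilon A/2$. By \eqref{eq:ratio}, $\log\theta\le\int_{(1-\varepsilon)\hat m_i}^{\hat m_i}\Psi$. We claim that
\begin{equation}
\label{eq:room}
W(\hat m_j-\Delta)\ge\theta\,W(\hat m_j)\qquad\text{whenever }\hat m_j-\Delta>-c^* .
\end{equation}
If $\hat m_j\le\hat m_i$, this holds because $\Psi$ is nonincreasing and $\Delta\ge\varepsilon\hat m_i$. If $\hat m_j>\hat m_i$, then $p_j>0$, so $\Delta\ge\varepsilon\hat m_j$. The claim then holds because $\int_{(1-\varepsilon)t}^t\Psi=\int_{1-\varepsilon}^1t\,\Psi(ut)\,du$ is nondecreasing in $t$.

Next we show that, for every $j$,
\begin{equation}
\label{eq:last}
\theta\,W(\hat m_j)\,(\hat m_j-\Delta-\avm^*)\le W(m_j^*)\,(m_j^*-\avm^*).
\end{equation}
Recall that $\theta W(\hat m_j)\ge W(m_j^*)$. If $\theta W(\hat m_j)=W(t)$ for some $t\in(-c^*,m_j^*]$, then $t\ge\hat m_j-\Delta$ by \eqref{eq:room}. Otherwise $W<\theta W(\hat m_j)$ everywhere, so $\hat m_j-\Delta\le-c^*$ by \eqref{eq:room}, and we take any $t\in(-c^*,\min\{m_j^*,\avm^*\}]$. In both cases the left side of \eqref{eq:last} is at most $W(t)(t-\avm^*)$, and \eqref{eq:cut} applies.

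Summing \eqref{eq:last} with weights $a_j$ gives $\sum_j\hat\sigma_j\hat m_j\le\avm^*+\Delta$. With \eqref{eq:lift}, this is \eqref{eq:half}.
\end{proof}

\subsection{The paradox for both groups}

Let $\Pi_k=\sum_iU_{ki}$, and mark neutral quantities with a superscript $0$.

\begin{theorem}
\label{thm:unequal}
Assume linear demand and \eqref{eq:psi}, with any numbers of providers and any brand weights. The neutral game has at most one NEP. Suppose it has one, and consider any NEP with a fee $s>0$. Assume that either
\begin{itemize}
\item[(A)] $s\le c_1$, or
\item[(B)] $1/\psi_1$ is concave, and in addition all ISP prices are positive or $s<\min_ip_{1i}^0$.
\end{itemize}
Then
\[
\Pi_1\le\Pi_1^0\qquad\text{and}\qquad\Pi_2\ge\Pi_2^0 .
\]
Both inequalities are strict if some type has $n_k\ge2$ and $\psi_k'<0$ everywhere. If $1/\psi_1$ and $1/\psi_2$ are both concave, then also $m_{1i}\le m_{1i}^0$ and $m_{2j}\ge m_{2j}^0$ for all $i,j$.
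\end{theorem}

The criterion is again exact: if a type with $n_k\ge2$ has $\psi_k$ increasing somewhere, Theorem \ref{thm:main}(ii) gives a linear market, with equal weights and $s<c_1$, in which the receivers gain. The concavity in (B) holds for logit stickiness and for all power laws $w=p^{-\alpha}$, including that of \cite{ack}.

\begin{proof}
In a NEP, a provider with a positive price has margin at most $M(0)=V/2$. All neutral prices and all CP prices are positive. An ISP can charge zero only under (B) with $s<\min_ip^0_{1i}$, and its margin is then $s-c_1<m_{1i}^0\le V/2$. So for own margins up to $V/2$, demand is never truncated, and
\[
U_{ki}=\sigma_{ki}\,m_{ki}\,(A_k-m_{ki}),\qquad A_k:=V-\avm_{3-k}<V .
\]
A provider with a positive price and margin exactly $V/2$ would gain from a small cut. Hence \eqref{eq:foc} holds, and in both NEPs each group is in a state.

Apply Lemma \ref{lem:compare} to the ISPs with the neutral state starred, and to the CPs with the neutral state unstarred. Let
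\[
\xi:=\avm_1-\avm_1^0=A_2^0-A_2,\qquad \chi:=\avm_2^0-\avm_2=A_1-A_1^0 .
\]
Then \eqref{eq:half} reads $\xi\le\chi_+/2$ and $\chi\le\xi_+/2$. This forces $\xi\le0$ and $\chi\le0$, that is, $A_1\le A_1^0$ and $A_2^0\le A_2$. The first two items of the lemma give the revenue and margin comparisons.

If type $k$ has $n_k\ge2$ and $\psi_k'<0$, the third item makes the comparisons of its revenue and its average margin strict. The inequality for $A_{3-k}$ is then strict, and so is the revenue comparison for the other type.

For uniqueness, apply the same argument to two neutral NEPs, in both orders. They have the same $A_1$ and $A_2$. Step 2 of Lemma \ref{lem:compare} then shows that each margin vector is bounded by the other.
\end{proof}

NEPs exist in the main cases. If both net costs are positive, revenues are continuous and single-peaked on $[0,V/2]$, and Kakutani's theorem applies.

For $w_k=1/p$ and zero costs, the neutral condition \eqref{eq:foc} is $\sigma_i=m_i/(A-m_i)$. It is solved by $m_i=Au_i$, where $u_i^2/(1-u_i)=Ha_i$ and $H$ is chosen so that $\sum_iu_i/(1-u_i)=1$. Each $\avm_k$ is then a fixed fraction, at most $1/2$, of $V-\avm_{3-k}$, and this linear system has a positive solution. For $0<s<V/2$, zero ISP prices together with the CPs' equilibrium reply form a NEP.

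\section{Conclusions}
\label{sec:concl}

Within the class of models studied here, the paradox of side payments holds in all markets exactly when customers have diminishing price sensitivity. For identical providers and fees below the neutral price, it needs neither linear demand, nor equal group sizes, nor a choice among equilibria with positive revenues. For linear demand and attraction shares, it persists in total revenues under arbitrary differences in brand strength, over the range of fees in Theorem \ref{thm:unequal}.

This suggests what to measure before imposing a usage fee meant to support ISPs: whether a given price difference moves more customers when prices are low than when they are high.

\subsection{Future Work}

We have not shown that the concavity in (B) is necessary. Theorem \ref{thm:unequal} also leaves aside mixed equilibria, nonlinear demand and cost differences within a group. With nonlinear demand, the whole distribution of the other group's prices matters, so Lemma \ref{lem:compare} would need a replacement. Finally, advertising income can make the CPs' cost negative even without a fee. The neutral equilibrium may then be non-unique, and the benchmark itself must be chosen.

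\end{document}
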